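# Hyperuniformity from correlated noise beyond linearization: soft particles in one dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Particles that resolve their overlaps by random kicks are predicted to have a structure factor of order $(1+c)+k^2$, where $c\in[-1,0]$ is the correlation between the two kicks of a pair. This prediction comes from linearized hydrodynamics. Here we treat the full nonlinear dynamics in one dimension, for sequential repulsive kicks of random magnitude that vanish linearly at contact and do not overshoot it. Our results hold at every density above the absorbing transition, uniformly in the system size. The structure factor, averaged over wave numbers below $k$, is at most of order $(1+c)+k^2$, and its plateau is of order exactly $1+c$. One plus the number variance in a window of length $\ell$ is of order $1+(1+c)\ell$. At $c=-1$ the steady state satisfies a Poincaré inequality whose constant depends on neither size nor density. It is therefore class I hyperuniform and, for small kicks, has a Bragg peak. In two and three dimensions we prove the $k^2$ bound and bounded displacements for weakly compressed triangular and face-centered cubic crystals. That result assumes a harmonic contact force, $c=-1$ and a small kick size $\epsilon$, and covers sizes and times up to $\exp(\mathrm{const}/\sqrt\epsilon)$.

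---

Short-range noise can make a many-body system uniform over arbitrarily long distances. The resulting state is called hyperuniform: its structure factor $S(k)$ vanishes as $k\to0$ [1]. The standard models are random organization (RO) [2], biased random organization (BRO) [3], and stochastic gradient descent (SGD) on the energy of soft particles [4]. In each, only overlapping particles move, and motion persists above a critical density. Hexner and Levine argued that this active phase has $S(k)\sim k^2$ when the kicks conserve the center of mass [5]. Galliano, Cates and Berthier observed that such kicks also stabilize two-dimensional crystals [6]. Anand, Zhang and Martiniani [7] then identified the correlation $c$ between the two kicks of a pair as the parameter that controls all three models. From simulations and a linearized Dean equation they obtained, in normalized units,

$$\tilde S(\tilde k)=(1+c)+[M(1+c)-c]\,\tilde k^2, \tag{1}$$

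with a model-dependent constant $M$.

Linearization needs justification here, because a correction that does not vanish at $k=0$ would destroy hyperuniformity however small it is. Renormalization arguments indicate that nonlinear terms do this in some field theories, and that conservation laws protect others [8]. Exact solutions exist for linear dynamics. Ikeda found hyperuniformity and long-range order in a harmonic chain with conserving noise [9]. Hazra, Mukherjee and Pradhan solved mass transport models that conserve the center of mass [10]. They drop the overlap condition, which they identify as the obstacle to solving BRO even in one dimension. Rigorous work on models with absorbing states includes the frozen states of a one-dimensional lattice gas [11], and a proof that finitely many RO steps cannot make a Poisson configuration hyperuniform [12]. These results leave two questions open. Do pair kicks triggered by overlaps produce a hyperuniform steady state when nothing is linearized? Does $1+c$ then control how hyperuniformity is lost?

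Here we answer both questions for a one-dimensional model that combines the selection noise of SGD with the magnitude noise of BRO. The answer covers the whole active phase and uses no closure or small parameter. We show that the variance injected by a reciprocal kick is bounded by the loss of sensitivity to initial conditions that the same kick causes. The same estimate applies to crystals in two and three dimensions until the first defect appears.

### Setup

Consider $N$ particles of unit diameter on a ring of length $L\ge4$, at volume fraction $\phi=N/L$. Two particles at distance $r$ repel with a force $f(r)$. We assume that $f$ is continuous, is $C^1$ on $[0,1]$, and satisfies

$$f(r)=0\quad(r\ge1),\qquad \kappa\le -f'(r)\le1\quad(0\le r<1) \tag{2}$$

for some $\kappa>0$. Harmonic spheres have $f(r)=(1-r)_+$ and $\kappa=1$.

In a kick, a particle moves away from an overlapping partner by the distance

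$$s=\epsilon\,u\,f(r), \tag{3}$$

where $0<\epsilon<1/2$ and $u$ is drawn afresh, uniformly on $[0,1]$. Each overlapping pair undergoes three kinds of events in continuous time:

- At rate $-c$, both particles are kicked, with the same $u$.
- At rate $1+c$, only the left particle is kicked.
- At rate $1+c$, only the right particle is kicked.

Each particle is thus kicked at unit rate by each partner, and the two noises of a pair have correlation coefficient $c$.

This is SGD with one pair per batch and a uniformly distributed learning rate. It is also BRO with sequential updates and kicks that vanish at contact. The dynamics is nonlinear even for harmonic spheres: contacts open and close, particles pass through each other, and the number of partners has no bound independent of $N$. The absorbing transition lies at $\phi_c=1$. For $\phi>1$ overlaps are unavoidable, and for $\phi\le1$ every steady state is free of them (Methods B).

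We label the particles in increasing order. Let $z_i$ be $x_i-i/\phi$ minus its mean over $i$, the displacement from the best-fitting lattice. Brackets $\langle\cdot\rangle$ denote steady-state averages. For $k\in(2\pi/L)\mathbb Z$ we set

$$S(k)=\frac1N\Big\langle\Big|\sum_{j=1}^Ne^{-ikx_j}\Big|^2\Big\rangle .$$

We write $\bar S(k)$ for the mean of $S(k')$ over the allowed wave numbers $0<|k'|\le k$. We write $\sigma^2(\ell)$ for the variance of the number of particles in a uniformly placed arc of length $\ell$.

### Long-range structure of the active phase

**Theorem 1.** *Assume Eq. (2), and let $\phi>1$, $0<\epsilon<1/2$ and $c\in[-1,0]$. The displacements $z$ have a unique steady state, and converge to it in law from every initial configuration. There is a constant $C=C(\phi,\epsilon,\kappa)$, independent of $N$ and $c$, for which the following hold.*

*(a) For $2\pi/L\le k\le1$, and for every allowed $k'\ne0$,*

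$$\bar S(k)\le C\,[(1+c)+k^2],\qquad S(k')\ge\frac{1+c}{C}-Ck'^2. \tag{4}$$

*(b) For $1\le\ell\le L/2$,*

$$\frac{1+(1+c)\ell}{C}\le1+\sigma^2(\ell)\le C\,[1+(1+c)\ell]. \tag{5}$$

*(c) Let $c=-1$ and $\theta=5\epsilon/(4\kappa)$. Every smooth function $F(z)$ satisfies*

$$\operatorname{Var}F\le\theta\,\langle|\nabla F|^2\rangle. \tag{6}$$

*In particular,*

$$S(k)\le\theta k^2\quad(k\notin2\pi\phi\mathbb Z),\qquad\langle z_i^2\rangle\le\theta,\qquad S(2\pi\phi)\ge N\,(1-2\pi^2\phi^2\theta)_+^2 . \tag{7}$$

The two terms of Eq. (1) therefore bound the nonlinear system from above, for every force law in the class (2). For $k$ below a small multiple of $\sqrt{1+c}$, the bounds in Eq. (4) match and $\bar S$ has a plateau of order $1+c$. Hyperuniformity occurs if and only if $c=-1$. It is then of class I, since the number variance is bounded. We do not prove a matching lower bound of order $k^2$.

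Equation (5) also exhibits a second length. Reference [7] describes both the structure factor and the density variance by one crossover length, which diverges as $(1+c)^{-1/2}$. In the present model the number variance stays bounded up to the much longer length $(1+c)^{-1}$, because the ends of the window dominate until then.

By Eq. (7), at $c=-1$ the ordered positions stay within a bounded mean-square distance of a lattice, at every active density. A Bragg peak appears at least when $\epsilon<2\kappa/(5\pi^2\phi^2)$. The long-range order of the harmonic chain [9] thus survives without permanent bonds.

### Crystals in two and three dimensions

In higher dimensions the kick (3) acts along the line joining the two centers. Let $\mathbb L$ be the triangular lattice ($d=2$) or the face-centered cubic lattice ($d=3$), with nearest-neighbor distance $1-\eta$. We start $N=n^d$ particles, $n\ge4$, on the sites of $\mathbb L$ in the torus $\mathbb R^d/n\mathbb L$. Let $S_t$ be the structure factor at time $t$.

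**Theorem 2.** *Let $f(r)=(1-r)_+$ and $c=-1$. For every sufficiently small $\eta>0$ there are $\epsilon_0,\gamma,C>0$ such that, if $\epsilon\le\epsilon_0$ and $N(1+t)\le e^{\gamma/\sqrt\epsilon}$, then*

$$\mathbb E\,|x_i(t)-x_i(0)|^2\le C\epsilon,\qquad S_t(k)\le C\epsilon|k|^2$$

*for every $i$ and every allowed wave vector $k$ outside the reciprocal lattice of $\mathbb L$.*

A thermal harmonic crystal in $d=2$, at a temperature of order $\epsilon$, has displacement variance of order $\epsilon\log N$. This reaches order $\sqrt\epsilon$ in the range of the theorem. On these scales, Theorem 2 proves the absence of the logarithm that was observed in Ref. [6] for a closely related model.

### Noise injection and flat directions

In one dimension, an energy with a convex pair potential is convex in the ordered positions, an instance of displacement convexity [13]. Kicks followed by relabeling then bring two copies of the system closer in mean square. This alone gives no useful variance bound, because long waves are nearly flat directions of the energy and relax arbitrarily slowly.

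The additional fact is that a reciprocal kick injects noise only along the coordinate that it contracts. We express this by a calculation of Bakry–Émery type [14]. The squared gradient of an observable's expected future value is dissipated at a rate $Q$. At $c=-1$, variance is injected at a rate at most $\theta Q$, and integration over time gives Eq. (6). Fluctuations along a direction therefore stay of order $\epsilon$ at most, however flat it is.

For $c>-1$, the one-sided kicks inject an extra term proportional to $1+c$. We control it by following the spread of a displacement of one particle. For this we use Nash's method [15], together with averaging over translations as in the theory of gradient interfaces [16].

The argument has definite limits. It does not cover RO, forces that jump at contact, a fixed learning rate, or the simultaneous updates simulated in Ref. [7]. For $d\ge2$ a repulsive kick stretches transverse perturbations, and we can compensate for this only in a crystal. Hyperuniformity of the disordered active phase of this model in $d\ge2$ remains open.

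## Methods

In Secs. A–F, $A\lesssim B$ means $A\le CB$ with $C=C(\phi,\epsilon,\kappa)$. We put $a=1/\phi$ and $\beta=2\epsilon\kappa/3$. Equation (2) gives $\kappa(1-r)\le f(r)\le1-r$ on $[0,1]$.

### A. Effect of a single kick

A configuration is a point of the convex set

$$\mathcal A=\{x\in\mathbb R^N:x_1\le\dots\le x_N\le x_1+L\},$$

extended by $x_{i+N}=x_i+L$. Indices of all other vectors are read modulo $N$. For $y\in\mathbb R^N$, let $\operatorname{sort}(y)$ be the unique point of $\mathcal A$ with the same positions modulo $L$ and the same coordinate sum. This map is continuous, and is piecewise a permutation of coordinates followed by a translation. Hence it is $1$-Lipschitz. We extend functions from $\mathcal A$ to $\mathbb R^N$ by composing with it.

Pairs are indexed by $1\le i\le N$ and $i<j<i+N$. A pair overlaps if $r_{ij}=x_j-x_i<1$. An event is the map

$$Tx=x+\epsilon uf(r_{ij})\,v,$$

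followed by sorting. Here $v$ is $e_j-e_i$, $e_j$ or $-e_i$, with respective rates $\lambda_v=-c$, $1+c$ and $1+c$. These rates satisfy

$$\sum_v\lambda_vv=e_j-e_i,\qquad\sum_v\lambda_v|v|^2=2,\qquad\sum_v\lambda_v=2+c. \tag{8}$$

The symbol $\sum_T$ stands for the sum over overlapping pairs, the sum over $v$ with weights $\lambda_v$, and the integral over $u$. The process $X_t$ has generator $\mathcal LG=\sum_T[G(Tx)-G(x)]$ and semigroup $P_t$. It commutes with rigid translations and with cyclic relabeling. In particular $z$ is a Markov process on a compact simplex $\Omega$, with continuous jump maps.

The Jacobian of $T$ acts by

$$J\delta=\delta-\alpha(\delta_j-\delta_i)v,\qquad\alpha=\epsilon u|f'(r_{ij})|<\tfrac12 .$$

It has nonnegative entries, unit row sums, and determinant at least $1-2\epsilon$. By Eq. (8),

$$\sum_v\lambda_v\big(|\delta|^2-|J\delta|^2\big)=2\alpha(1-\alpha)|\delta_j-\delta_i|^2 .$$

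The mean of $2\alpha(1-\alpha)$ over $u$ is at least $\frac23\epsilon|f'|$. Therefore

$$\sum_T\big(|\delta|^2-|J\delta|^2\big)\ge\beta D_x(\delta),\qquad D_x(\delta)=\sum_{r_{ij}<1}|\delta_j-\delta_i|^2. \tag{9}$$

If all gaps $x_{i+1}-x_i$ are less than $1$, then $D_x(\delta)\ge|\partial\delta|^2$, where $|\partial\delta|^2=\sum_i|\delta_{i+1}-\delta_i|^2$.

### B. Steady state

**Lemma 1.** *For $\phi>1$, the process $z$ has a unique invariant law $\mu$ and converges to it from every initial condition. The law $\mu$ is absolutely continuous and invariant under cyclic relabeling. Almost surely under $\mu$, all gaps are less than $1$.*

*Proof.* **Holes disappear.** Let each particle cover the open unit interval centered on it, and let $W$ be the uncovered length. A kicked pair moves apart but still overlaps. The covered set can therefore only grow, and $W$ never increases.

Suppose $W>0$. Since $N>L$, some gap smaller than $1$ is followed by a possibly empty run of unit gaps and then by a gap larger than $1$. Kick the successive neighboring pairs along this run, each time moving the right particle. This strictly decreases $W$, so $P_1W<W$ wherever $W>0$.

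Invariant laws exist by compactness, and they must all be carried by $\Omega_1=\{W=0\}$. Limit points of the time-averaged laws are invariant and $W$ is monotone. Hence $W(X_t)\to0$ from every initial condition.

**Uniqueness.** Drive two copies $z,z'$ by the same events. The calculation leading to Eq. (9) applies to their difference, with $|f'|$ replaced by a difference quotient of $f$. Sorting and centering do not increase distances. Thus $\mathbb E|z-z'|^2$ never increases, and in $\Omega_1$ it decreases at rate at least $\beta\,\mathbb E|\partial(z-z')|^2$. At fixed $N$ this is exponential contraction on $\Omega_1$. It gives uniqueness, and uniqueness gives the cyclic symmetry. Convergence from any start follows by coupling, at a late time, to the nearest point of $\Omega_1$.

**Absolute continuity.** Each $T$ is bi-Lipschitz, so $P_1$ preserves absolute continuity. The absolutely continuous and singular parts of $\mu$ are therefore separately invariant. It suffices to show that, from each point of $\Omega_1$, the law at time $1$ has a nonzero absolutely continuous part.

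If unit gaps exist, one of them is preceded by a smaller gap. A small kick of the pair forming that smaller gap, moving its right particle, reduces the number of unit gaps. A small kick of a coincident pair increases the number of distinct positions. So with positive probability all gaps enter $(0,1)$.

Now kick the pairs $(1,2),\dots,(N-1,N)$ in turn, using $v=e_j-e_i$ if $c=-1$ and $v=e_j$ otherwise. These $N-1$ directions span $\mathbb R^N$ modulo translations. The map from the magnitudes $(u_1,\dots,u_{N-1})$ to $\Omega$ is thus a diffeomorphism near $0$. ∎

For observables that are not translation invariant, $\langle\cdot\rangle$ includes a uniform rigid shift around the ring. This average is also stationary. Let $n_i$ be the number of particles overlapping particle $i$. Let $\Lambda_i\le n_i$ be the sum of the squared forces that they exert on it.

**Lemma 2.** *Let $\phi>1$. Cut the ring into equal arcs $I$ of length between $1/4$ and $1/2$, containing $m_I$ particles. Then*

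$$\Big\langle\sum_Im_I^3\Big\rangle\lesssim N,\qquad\langle n_i^2\rangle\lesssim1,\qquad\langle\min(\Lambda_i,1)\rangle\ge\kappa^2(1-a)^2 .$$

*Proof.* Sorting fixes the lattice $x_i=ia$, so sorting and centering can only decrease the distance to it. Equation (8) gives

$$\mathcal L|z|^2\le\epsilon\sum_{r_{ij}<1}f(r_{ij})\Big[r_{ij}-(j-i)a+\tfrac23\epsilon f(r_{ij})\Big]. \tag{10}$$

The left side has mean zero, and $r+\frac23\epsilon f(r)\le1$. Put $b_i=\sum_{j>i}f(r_{ij})$. Since $0\le f\le1$, we have $\sum_{j>i}(j-i)f(r_{ij})\ge b_i^2/2$. Hence $\langle b_i^2\rangle\le2\phi\langle b_i\rangle$, and so $\langle b_i^2\rangle\le4\phi^2$.

Two particles in the same arc repel with force at least $\kappa/2$. Thus $\sum_Im_I^3\lesssim N+\sum_ib_i^2$, which proves the first claim. The second follows from $\sum_in_i^2\lesssim\sum_Im_I^3$. For the third, use $\Lambda_i\ge\kappa^2(1-r_{i,i+1})^2$, the identity $\langle r_{i,i+1}\rangle=a$, and Jensen's inequality. ∎

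For $\phi\le1$, the right side of Eq. (10) is at most $-\frac23\epsilon\sum f(r_{ij})^2$. Every steady state is then free of overlaps, as stated in the Setup.

### C. Injection and dissipation

Observables are complex Lipschitz functions on $\mathcal A$, unchanged by a rigid shift through $L$. Identities involving gradients hold almost everywhere, which is enough by Lemma 1. For an observable $G$ with $w=\nabla G$, define

$$\Gamma(G)=\sum_T|G(Tx)-G(x)|^2,\qquad Q(G)=\mathcal L|w|^2-2\operatorname{Re}\,\bar w\cdot\nabla\mathcal LG .$$

The operator $\mathcal L$ is bounded on Lipschitz functions and on $L^\infty$. We may therefore differentiate $P_s|P_{t-s}F|^2$ and $P_s|\nabla P_{t-s}F|^2$ in $s$. This gives

$$\begin{aligned}P_t|F|^2-|P_tF|^2&=\int_0^tP_s\Gamma(P_{t-s}F)\,ds,\\ P_t|\nabla F|^2-|\nabla P_tF|^2&=\int_0^tP_sQ(P_{t-s}F)\,ds.\end{aligned} \tag{11}$$

**Lemma 3.** *We have $Q(G)\ge0$ and*

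$$\Big(\sqrt{\Gamma(G)}-\sqrt{Y(G)}\Big)^2\le(2+c)\,\theta\,Q(G),\qquad Y(G)=\frac{\epsilon^2}{3}(1+c)\sum_i\Lambda_i|w_i|^2. \tag{12}$$

*Proof.* Put $\zeta_T=w(Tx)-Jw(x)$. Since $\nabla(G\circ T)=J^{\mathsf T}w(Tx)$, expanding the square and using Eq. (9) gives

$$Q(G)=\sum_T\big(|\zeta_T|^2+|w|^2-|Jw|^2\big)\ge\sum_T|\zeta_T|^2+\beta D_x(w). \tag{13}$$

Fix a pair and a direction $v$, and write $T_u$ for the event of magnitude $u$. Then

$$G(T_ux)-G(x)=\epsilon f(r_{ij})\int_0^uv\cdot\big(J_{u'}w(x)+\zeta_{T_{u'}}\big)\,du'.$$

This is where the random magnitude is used: every point along a kick is the endpoint of another possible kick.

For a reciprocal event, $v\cdot Jw=(1-2\alpha)(w_j-w_i)$. For a one-sided event, $v\cdot Jw=v\cdot w-\alpha(w_j-w_i)$. Define $y_T=\epsilon uf(r_{ij})\,v\cdot w$ for one-sided events and $y_T=0$ for reciprocal ones. Then $\sum_T|y_T|^2=Y(G)$, and in both cases

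$$|G(T_ux)-G(x)-y_{T_u}|\le\epsilon\int_0^u\big(\sqrt2\,|\zeta_{T_{u'}}|+|w_j-w_i|\big)\,du'.$$

Use $\int_0^1|\int_0^ug|^2du\le\frac12\int_0^1|g|^2$, the Cauchy–Schwarz inequality and Eq. (8) to get

$$\sum_T|G(Tx)-G(x)-y_T|^2\le\frac{\epsilon^2}2\Big(2+\frac1\beta\Big)\Big[\sum_T|\zeta_T|^2+(2+c)\beta D_x(w)\Big].$$

The prefactor is $\epsilon^2+3\epsilon/(4\kappa)\le\theta$. Equation (13) and the triangle inequality finish the proof. ∎

Averaging the second line of Eq. (11) gives

$$\langle|\nabla P_tF|^2\rangle+\int_0^t\langle Q(P_\tau F)\rangle\,d\tau=\langle|\nabla F|^2\rangle. \tag{14}$$

If $F$ depends only on $z$, then $P_tF\to\langle F\rangle$, and the first line gives

$$\operatorname{Var}F=\int_0^\infty\langle\Gamma(P_\tau F)\rangle\,d\tau. \tag{15}$$

**Proof of Theorem 1(c).** At $c=-1$, Lemma 3 reads $\Gamma\le\theta Q$. Equations (14) and (15) then give Eq. (6). Here we use that the gradient in $x$ is an orthogonal projection of the gradient in $z$.

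Apply Eq. (6) to $F=\sum_je^{-ik(ja+z_j)}$, for which $|\nabla F|^2=Nk^2$. By cyclic symmetry $\langle F\rangle$ is a multiple of $\sum_je^{-ikja}$, which vanishes unless $k\in2\pi\phi\mathbb Z$. This proves the first bound in Eq. (7). The second is Eq. (6) for $F=z_i$, which has mean zero. The third follows from $\cos y\ge1-y^2/2$ with $y=2\pi\phi z_j$. ∎

### D. Spreading of a perturbation

Let a vector $\delta_t$ evolve along the trajectory. At each event it is multiplied by $J$ and then permuted by the sorting. The chain rule and Eq. (9) give

$$\nabla P_tF(x)\cdot\delta_0=\mathbb E_x[\nabla F(X_t)\cdot\delta_t],\qquad\mathbb E_x|\delta_t|^2+\beta\int_0^t\mathbb E_xD_{X_s}(\delta_s)\,ds\le|\delta_0|^2. \tag{16}$$

Write $\delta^i_t$ for the solution with $\delta_0=e_i$. Write $\delta^\circ$ for $\delta$ minus its mean, and $\operatorname{osc}\delta=\max\delta-\min\delta$.

**Lemma 4.** *For almost every $x$ with all gaps less than $1$, every $i$ and every $t>0$, the vector $\delta=\delta^i$ satisfies*

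$$\mathbb E_x|\delta_t^\circ|^2+\int_t^\infty\mathbb E_x|\partial\delta_s|^2\,ds+\mathbb E_x\operatorname{osc}\delta_t\lesssim t^{-1/2}.$$

*Proof.* All gaps remain less than $1$. The matrices $J$ are stochastic, so $\delta_t\ge0$ and $\operatorname{osc}\delta_t$ is nonincreasing. The total mass $H_t=\sum_j\delta_{t,j}$ is a martingale by Eq. (8). Its predictable quadratic variation grows at rate at most $D_{X_t}(\delta_t)$. Equation (16) therefore gives $\mathbb E_xH_t^2\lesssim1$.

Because $\delta^\circ$ changes sign or vanishes somewhere, summing the differences of its square gives

$$\max_j|\delta_j^\circ|^2\le3|\delta^\circ|\,|\partial\delta|. \tag{17}$$

Also $|\delta^\circ|^2\le2H\max_j|\delta^\circ_j|$. Together these give the Nash inequality $|\delta^\circ|^2\lesssim H^{4/3}|\partial\delta|^{2/3}$.

Let $y(t)=\mathbb E_x|\delta_t^\circ|^2$. Hölder's inequality yields $y^3\lesssim\mathbb E_x|\partial\delta_t|^2$. Since $J$ fixes constant vectors, Eq. (9) yields $y'\le-\beta\,\mathbb E_x|\partial\delta_t|^2$. Hence $y(t)\lesssim t^{-1/2}$, and the integral in the lemma is at most $y(t)/\beta$.

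Finally, by monotonicity, Eq. (17) and the Cauchy–Schwarz inequality,

$$\mathbb E_x(\operatorname{osc}\delta_t)^2\lesssim\frac1t\Big(\int_{t/2}^ty\,ds\Big)^{1/2}\Big(\int_{t/2}^t\mathbb E_x|\partial\delta_s|^2ds\Big)^{1/2}\lesssim\frac1t.\qquad∎$$

### E. Displacement fluctuations

For $q\in(2\pi/N)\mathbb Z\cap(-\pi,\pi]$, put $\hat z(q)=\sum_jz_je^{-iqj}$ and $U(q)=\langle|\hat z(q)|^2\rangle/N$. For $m\in\mathbb Z$, put $\xi_m=z_m-z_0$. Both $\hat z(q)$ and $\xi_m$ have mean zero.

**Lemma 5.** *For $0<p\le\pi$ and $m\in\mathbb Z$,*

$$\frac1N\sum_{0<|q|\le p}q^2U(q)\lesssim p\,[(1+c)+p^2], \tag{18}$$

$$\langle|\xi_m|^3\rangle\lesssim[1+(1+c)|m|]^{3/2}. \tag{19}$$

*Proof.* **Spectrum.** Lemma 3 implies $\Gamma\lesssim Q+Y$. Apply Eqs. (14)–(16) to $F=\hat z(q)$, $q\ne0$:

$$U(q)\lesssim1+\frac{1+c}N\sum_i\Big\langle\Lambda_i\int_0^\infty\mathbb E_x|\hat\delta^i_\tau(q)|^2\,d\tau\Big\rangle .$$

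By Parseval's identity,

$$\frac1N\sum_{0<|q|\le p}q^2|\hat\delta(q)|^2\lesssim\min\big(p^2|\delta^\circ|^2,\;|\partial\delta|^2\big).$$

Use the first bound for $\tau\le p^{-2}$ and the second for $\tau>p^{-2}$. By Lemma 4 the time integral of the expectation is $\lesssim p$. Since $\langle\Lambda_i\rangle\lesssim1$, Eq. (18) follows.

**Third moment.** By periodicity and symmetry we may take $1\le m<N$. Let $F=\xi_m$, so that $|\nabla F|^2=2$. Start the process in the steady state and consider the martingale

$$\mathcal M_s=P_{t-s}F(X_s)-P_tF(X_0),\qquad0\le s\le t.$$

By Eq. (11), each $P_\tau F$ is $\sqrt2$-Lipschitz, so the jumps of $\mathcal M$ are at most $1$. For such a martingale, with predictable quadratic variation $B$, the Burkholder–Rosenthal inequality [17] states that $\mathbb E|\mathcal M_t|^3\le C(1+\mathbb EB_t^{3/2})$ with a universal $C$. By Lemma 3,

$$B_t\lesssim A_t+(1+c)\int_0^tZ_{t-s}(X_s)\,ds,$$

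where

$$A_s=\int_0^sQ(P_{t-s'}F)(X_{s'})\,ds',\qquad Z_\tau=\sum_i\Lambda_iw_i^2,\qquad w=\nabla P_\tau F.$$

By Eq. (11), the expectation of $A_t-A_s$ given the past up to time $s$ is at most $2$. Therefore $\mathbb EA_t^2=2\,\mathbb E\int_0^t(A_t-A_s)\,dA_s\le8$.

To bound $Z_\tau$, note that $w_i=\mathbb E_x[\delta^i_{\tau,m}-\delta^i_{\tau,0}]$. Unit row sums give $\sum_i|w_i|\le2$, and Lemma 4 gives $|w_i|\lesssim\tau^{-1/2}$. So $|w|^2\lesssim\tau^{-1/2}$, and Jensen's inequality gives

$$Z_\tau^{3/2}\le|w|\sum_i\Lambda_i^{3/2}w_i^2\lesssim\tau^{-1/4}\sum_i\Lambda_i^{3/2}w_i^2 .$$

By cyclic symmetry, the mean of the last sum is unchanged when $F$ is replaced by $z_{l+m}-z_l$. Average over $l$ and use

$$\sum_l|\delta_{l+m}-\delta_l|^2\le\min\big(4|\delta^\circ|^2,\;m^2|\partial\delta|^2\big).$$

Lemmas 2 and 4 then give, for every $R>0$,

$$\int_R^{2R}\langle Z_\tau^{3/2}\rangle\,d\tau\lesssim R^{-1/4}\min\big(R^{1/2},\,m^2R^{-1/2}\big).$$

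By Hölder's inequality,

$$\int_R^{2R}\langle Z_\tau^{3/2}\rangle^{2/3}\,d\tau\lesssim\min\big(R^{1/2},\,m^{4/3}R^{-1/6}\big).$$

The sum over $R\in2^{\mathbb Z}$ is $\lesssim m$. Minkowski's inequality and stationarity now give $\mathbb EB_t^{3/2}\lesssim[1+(1+c)m]^{3/2}$, uniformly in $t$. As $t\to\infty$, $P_tF\to0$ boundedly, and Eq. (19) follows. ∎

### F. Structure factor and number variance

**Upper bound in Theorem 1(a).** We pass from displacements to density by a Taylor expansion with a controlled remainder. Fix a smooth even function $\chi\ge0$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. For $p>0$, let $K$ be the function with Fourier transform $\hat K(k)=\chi(k/p)/p$. Then $K(r)=K_0(pr)$ for a fixed Schwartz function $K_0$. Poisson summation and cyclic symmetry give

$$\frac1L\sum_k\hat K(k)S(k)=\sum_{m\in\mathbb Z}\langle K(x_m-x_0)\rangle=\sum_{m\in\mathbb Z}\langle K(ma+\xi_m)\rangle. \tag{20}$$

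First let $p\le1$, so that $\hat K$ vanishes for $|k|\ge\pi/a$. Expand each term to second order in $\xi_m$.

The zeroth-order terms sum to $\hat K(0)/a$. This equals the $k=0$ term on the left, because $S(0)=N$. The first-order terms vanish. For the second-order terms, use $\langle\xi_m^2\rangle=\frac2N\sum_q(1-\cos qm)U(q)$, Poisson summation and Eq. (18):

$$\frac12\sum_mK''(ma)\langle\xi_m^2\rangle=\frac1{Na^3}\sum_qq^2\hat K(q/a)U(q)\lesssim(1+c)+p^2 .$$

Put $\ell_m=p^{-1}+|m|a$. The remainder of term $m$ is $\lesssim|\xi_m|^3/\ell_m^3$. When $|\xi_m|\le\ell_m/2$, this follows from Taylor's theorem and the bounds $|K^{(n)}(r)|\lesssim(p^{-1}+|r|)^{-n}$ for $n\le3$. Otherwise it follows by applying these bounds to each of the four terms of the remainder separately. By Eq. (19), the remainders sum to

$$\lesssim\sum_m\frac{[1+(1+c)|m|]^{3/2}}{\ell_m^3}\lesssim p^2+(1+c)^{3/2}p^{1/2}.$$

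For $p\ge1$ we have $|K(r)|\lesssim(1+|r|)^{-2}$, so the right side of Eq. (20) is $\lesssim1$ by Lemma 2. Since $S\ge0$ and $\chi\ge0$, we obtain for all $p>0$

$$\frac1L\sum_{0<|k|\le p}S(k)\lesssim p\,\min\{(1+c)+p^2,\;1\}. \tag{21}$$

For $p\ge2\pi/L$ the sum has at least $pL/2\pi$ terms. This proves the upper bound in Eq. (4).

**Lower bound in Theorem 1(a).** Let $\psi(y)=e^{-iky}$, $F=\sum_j\psi(x_j)$ and $w_\tau=\nabla P_\tau F$. We first show that $w_\tau$ stays close to $\nabla F$ for a time of order $k^{-2}$. With $s=\epsilon uf(r_{ij})$,

$$\mathcal LF=\sum_{r_{ij}<1}\int_0^1[\psi(x_j+s)-\psi(x_j)+\psi(x_i-s)-\psi(x_i)]\,du .$$

Differentiate the bracket along $\delta$, writing $\delta_j=\delta_i+(\delta_j-\delta_i)$. The coefficient of $\delta_j-\delta_i$ is

$$\psi'(x_j+s)-\psi'(x_j)-\alpha[\psi'(x_j+s)-\psi'(x_i-s)]=O(k^2).$$

The coefficient of $\delta_i$ is $\int_0^s[\psi''(x_j+y)-\psi''(x_i-y)]\,dy=O(|k|^3)$. Consequently

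$$|\nabla\mathcal LF\cdot\delta|\lesssim k^2\Big(\sum_in_i\Big)^{1/2}D_x(\delta)^{1/2}+|k|^3\Big(\sum_in_i^2\Big)^{1/2}|\delta|. \tag{22}$$

Take $\delta_0=\overline{\nabla F(x)}$, so that $|\delta_0|^2=Nk^2$. By Eq. (14), $\langle|w_\tau|^2\rangle\le Nk^2$. Also $w_\tau-\nabla F=\int_0^\tau\nabla P_t\mathcal LF\,dt$. Equations (16) and (22), Lemma 2 and the Cauchy–Schwarz inequality give

$$\begin{aligned}\langle|w_\tau-\nabla F|^2\rangle&\le2\operatorname{Re}\langle(\nabla F-w_\tau)\cdot\delta_0\rangle\\&\le2\int_0^\tau\big\langle\mathbb E_x|\nabla\mathcal LF(X_t)\cdot\delta_t|\big\rangle\,dt\lesssim Nk^2\big(|k|\sqrt\tau+k^2\tau\big).\end{aligned}$$

Choose $\tau_0=\tau_0(\phi,\epsilon,\kappa)>0$ small. For $\tau\le\tau_0/k^2$, Lemma 2 then gives

$$\Big\langle\sum_i\Lambda_i|w_{\tau,i}|^2\Big\rangle\ge\tfrac12Nk^2\langle\min(\Lambda_1,1)\rangle-\langle|w_\tau-\nabla F|^2\rangle\gtrsim Nk^2 .$$

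Lemma 3 implies $\Gamma\ge Y/2-2\theta Q$. By Eqs. (11) and (14),

$$NS(k)\ge\int_0^{\tau_0/k^2}\langle\Gamma(P_\tau F)\rangle\,d\tau\ge\frac{(1+c)N}C-2\theta Nk^2 .$$

This is the lower bound in Eq. (4).

**Proof of Theorem 1(b).** Parseval's identity gives

$$\sigma^2(\ell)=\frac\phi L\sum_{k\ne0}S(k)\,\frac{4\sin^2(k\ell/2)}{k^2}.$$

By Eq. (21), the modes $|k|\le1/\ell$ contribute $\lesssim(1+c)\ell+1/\ell$. The shell $p/2<|k|\le p$ contributes $\lesssim p^{-1}\min\{(1+c)+p^2,1\}$. Summing over $p=2^n/\ell$, $n\ge1$, gives $\sigma^2(\ell)\lesssim1+(1+c)\ell$.

For the lower bound, keep only the modes with $\pi/2\le k\ell\le3\pi/2$. Since $\ell\le L/2$, there are at least $L/4\ell$ of them, and each has $\sin^2(k\ell/2)\ge1/2$. Equation (4) then gives $\sigma^2(\ell)\ge(1+c)\ell/C-C/\ell$. This implies the lower bound in Eq. (5) and completes the proof of Theorem 1. ∎

### G. Crystals

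We prove Theorem 2 for an auxiliary process with permanent bonds. We then show that the true process follows it with high probability. In this section $z_i\in\mathbb R^d$ is the displacement of particle $i$ from its initial site. Sums over bonds run over nearest-neighbor pairs $(i,j)$ of the lattice, with bond vector $b$ and $\hat b=b/|b|$.

**Rigidity.** There is an absolute constant $\kappa_0>0$ such that every periodic field $w$ satisfies

$$\sum_{\rm bonds}|\hat b\cdot(w_j-w_i)|^2\ge\kappa_0\sum_{\rm bonds}|w_j-w_i|^2. \tag{23}$$

It suffices to check this on each Fourier mode $k$, where the bond $b$ has weight $s_b^2$ with $s_b=|\sin(k\cdot b/2)|$. Choose $b$ with $s_b$ maximal. Whenever $b=b'+b''$ is a sum of two bond vectors, one of $s_{b'},s_{b''}$ is at least $s_b/2$. The triangular lattice has one such triangle. The face-centered cubic lattice has two, in different planes. We thus obtain a basis of bond vectors with weights at least $s_b^2/4$. There are finitely many such bases, so Eq. (23) follows.

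**Auxiliary process.** Let $\mathbf f(r)=(1-|r|)\,r/|r|$. Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to $1$ for $|y|\le\eta/2$ and to $0$ for $|y|\ge\eta$, with $|\nabla\chi|=O(1/\eta)$. For a bond with $y=z_j-z_i$, set

$$g(y)=\chi(y)\,\mathbf f(b+y),\qquad h(y)=[1-\chi(y)]\,[\mathbf f(b)-\hat b\,(\hat b\cdot y)].$$

At unit rate the bond adds $\epsilon ug(y)$ to $z_j$ and subtracts it from $z_i$. It also gives these two particles the velocities $\pm\epsilon h(y)/2$.

For $|y|\le\eta$ we have $\nabla\mathbf f(b+y)=-\hat b\hat b^{\mathsf T}+O(\eta)$. Hence $\mathbf f(b+y)-\mathbf f(b)+\hat b(\hat b\cdot y)=O(\eta^2)$ there. It follows that for all $y$, with absolute constants,

$$|g|\le2\eta,\qquad\nabla g=O(1),\qquad\nabla(g+h)=-\hat b\hat b^{\mathsf T}+O(\eta).$$

**Poincaré inequality.** The coefficients are smooth with bounded derivatives, so Eq. (11) holds for smooth real observables with bounded derivatives. The velocities do not contribute to $\Gamma$. Write $w_{ij}=w_j-w_i$. The calculation of Eq. (13), with the velocities included, gives

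$$Q=\sum_T|\zeta_T|^2-\sum_{\rm bonds}\Big[\epsilon\,w_{ij}\cdot\nabla(g+h)\,w_{ij}+\tfrac23\epsilon^2|\nabla g\,w_{ij}|^2\Big].$$

By Eq. (23), for small $\eta$ and $\epsilon$,

$$Q\ge\sum_T|\zeta_T|^2+\frac{\epsilon\kappa_0}2\sum_{\rm bonds}|w_{ij}|^2 .$$

Integrating along each kick as in Lemma 3 gives

$$\Gamma\le C\epsilon^2\Big(\sum_T|\zeta_T|^2+\sum_{\rm bonds}|w_{ij}|^2\Big)\le C\epsilon Q .$$

By Eq. (11), the auxiliary process started from $z=0$ therefore satisfies $\operatorname{Var}F\le C\epsilon\,\mathbb E|\nabla F|^2$, at every time and for every $N$. Its law is invariant under lattice translations, and $\sum_iz_i=0$. Both bounds of Theorem 2 follow for it, exactly as in the proof of Theorem 1(c).

A Poincaré inequality with constant $P$ implies $\Pr(|F-\mathbb EF|>y)\le Ce^{-y/(C\sqrt P)}$ for $1$-Lipschitz $F$, with a universal $C$ [18]. Hence there is $\gamma'=\gamma'(\eta)>0$ such that, for every bond and every time,

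$$\Pr\big(|z_j-z_i|>\eta/4\big)\le Ce^{-\gamma'/\sqrt\epsilon}. \tag{24}$$

**Comparison with the true process.** Let $\mathcal G$ be the set where $|z_j-z_i|\le\eta/2$ on every bond. On $\mathcal G$, all bonds overlap, $h=0$, and $g$ is the true force. No other pair overlaps. Indeed, any other two sites are at a distance $R\ge\sqrt2(1-\eta)$ and are joined by $O(R)$ bonds. Their particles are thus at distance at least $R(1-O(\eta))>1$.

The two processes can therefore be coupled to agree until they leave $\mathcal G$. They can leave only by a kick, and a kick changes each $z_j-z_i$ by at most $4\epsilon\eta\le\eta/4$. Kicks of the auxiliary process occur at total rate $O(N)$. By Eq. (24), the probability of leaving $\mathcal G$ by time $t$ is

$$p_t\le CN^2t\,e^{-\gamma'/\sqrt\epsilon}.$$

This event contributes at most $Np_t$ to $S_t(k)$, and every allowed $k\ne0$ has $|k|\ge1/(CN)$. In the true process, $|z_i(t)|$ is dominated by a Poisson variable of mean $N^2t$. By the Cauchy–Schwarz inequality, the event contributes at most $C(1+N^2t)^2\sqrt{p_t}$ to $\mathbb E|z_i(t)|^2$.

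Take $\gamma=\gamma'/20$. If $N(1+t)\le e^{\gamma/\sqrt\epsilon}$, the two contributions are at most $C|k|^2e^{-15\gamma/\sqrt\epsilon}$ and $Ce^{-5\gamma/\sqrt\epsilon}$. These are $O(\epsilon|k|^2)$ and $O(\epsilon)$, which proves Theorem 2. ∎
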